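\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\renewcommand{\qedsymbol}{$\diamond$}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Stochastic control with model uncertainty in strong formulation:\\
semicontinuous pay-offs and a fixed number of switches}
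\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a control problem with model uncertainty in which the controller uses elementary feed-back strategies and nature uses open-loop controls. For Markovian locally Lipschitz systems and continuous pay-offs, S\^{\i}rbu proved that its value equals the lower value of the game in which both players use elementary feed-back. We prove this equality for bounded upper semicontinuous pay-offs and path-dependent, possibly degenerate systems. We assume compact action sets, coefficients of linear growth that are continuous in the state and the actions, and pathwise uniqueness. The equality holds separately for each bound on the number of switches of the controller, and for each bound there is an optimal strategy that does not depend on the filtration of nature. The condition on the pay-off is sharp: for one fixed Lipschitz system, the equality holds for a bounded Borel terminal pay-off if and only if the pay-off is upper semicontinuous. The proof is probabilistic and does not use the Isaacs equation.
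\end{abstract}

\section{Introduction}

We study the control problem with model uncertainty formulated by S\^{\i}rbu in \cite{Si14b}. A controller sees the state of a stochastic system and maximizes an expected pay-off. She uses elementary feed-back strategies, which change the action a bounded number of times, at stopping rules of the state. Nature selects the model through an open-loop control, adapted to a filtration that may be larger than the Brownian one.

The main theorem of \cite{Si14b} concerns Markovian systems with continuous, locally Lipschitz coefficients of linear growth and a bounded continuous terminal pay-off. It states that the value $V$ of this problem equals the lower value $V^-$ of the game of \cite{Si14a}, where nature is also restricted to elementary feed-back. In particular, $V$ does not depend on the filtration. The proof squeezes both functions between viscosity semi-solutions of the lower Isaacs equation and applies a comparison principle. S\^{\i}rbu leaves open how the identity could be proved directly. The obstacle is that a strategy is only a measurable functional of the path, so approximating the control of nature need not approximate the pay-off.

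We give a direct proof, and it yields a stronger theorem in three respects.
\begin{enumerate}
\item \emph{The hypotheses are weaker.} The coefficients and the pay-off may depend on the path. We keep compact action sets, linear growth and continuity in the state and the actions, but replace the Lipschitz condition by pathwise uniqueness. The pay-off is bounded and upper semicontinuous, so the controller may maximize the probability of a closed set of paths.
\item \emph{The conclusion is finer.} If the controller is limited to $n$ stages, the two values $V_n$ and $V_n^-$ already agree. One strategy attains both, in every filtration.
\item \emph{The class of pay-offs is optimal.} In one fixed Lipschitz system, both the identity $V=V^-$ and the independence of the filtration fail for every bounded Borel terminal pay-off that is not upper semicontinuous.
\end{enumerate}
We also prove a dynamic programming principle in terms of the functions $V_n$. It takes the form given in \cite{Si14b} if the pay-off is continuous and the system is stable, for instance locally Lipschitz in the path. For semicontinuous pay-offs that form can fail.

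The closest later results use the method of \cite{Si14b}. S\^{\i}rbu \cite{Si15} showed that Markov strategies on fine deterministic grids are nearly optimal. Bayraktar, Cosso and Pham \cite{BCP16} treated switching costs, and found again that the information of nature does not affect the value. Both papers are Markovian, assume continuous data and Lipschitz-type conditions, and rely on comparison. Path-dependent feed-back games are studied in \cite{PZ14,PTZ20} through path-dependent Isaacs equations, under structural restrictions on the coefficients. As far as we know, neither the identity $V_n=V_n^-$ for semicontinuous pay-offs nor the necessity of semicontinuity has appeared before.

Our proof iterates a game of control and stopping. Iterated stopping is classical in optimal switching \cite{DHP09}. Perninge \cite{Pe23} truncates the number of interventions in robust impulse control, and Chentsov \cite{Ch17} relates iterations to the number of switches in deterministic evasion games. For a single stopping decision, Nutz and Zhang \cite{NZ15}, Bayraktar and Yao \cite{BY14} and Perninge \cite{Pe26} prove that the first contact of the reward with an upper envelope is optimal, for rewards with a one-sided uniform continuity. We borrow this idea, but build the envelope as a decreasing limit of discrete schemes. The construction preserves upper semicontinuity, so it can be iterated, and it supplies nature with elementary feed-back replies.

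\section{Control under Model Uncertainty}

\subsection{The State System}

Fix $T>0$ and let $\cC=C([0,T];\R^d)$, with the supremum norm $\|\cdot\|$ and the raw filtration $(\cB_t)$. We write $y^t=y(\cdot\wedge t)$. A function of $(t,y)$, and possibly of other variables, is \emph{non-anticipative} if it is unchanged when $y$ is replaced by $y^t$. We abbreviate upper semicontinuous to usc.

A \emph{set-up} on $[s,T]$ consists of a probability space $(\Omega,\cF,\PP)$, a filtration $\FF=(\cF_t)_{s\le t\le T}$ satisfying the usual conditions, and a $d'$-dimensional $\FF$-Brownian motion $W$ with $W_s=0$. The augmented filtration of $W$ is denoted by $\FF^W$. The actions of the controller and of nature lie in compact metric spaces $\sU$ and $\sV$. The open-loop controls of nature form the set $\cV(s)$ of $\FF$-predictable $\sV$-valued processes. Given $x\in\cC$, the state equation is
\begin{equation}\label{eq:state}
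\begin{cases}
dX_t=b(t,X,u_t,v_t)\,dt+\sigma(t,X,u_t,v_t)\,dW_t, & s\le t\le T,\\
X=x \text{ on }[0,s].
\end{cases}
\end{equation}
Solutions are continuous and $\FF$-adapted. The coefficients $b,\sigma$ are Borel and non-anticipative on $[0,T]\times\cC\times\sU\times\sV$. The pay-off is $g(X)$, with $g:\cC\to\R$.

\medskip
\noindent{\bf Standing assumption:}
\begin{enumerate}
\item {\bf (C)} For each $t$, the functions $b(t,\cdot)$ and $\sigma(t,\cdot)$ are continuous on $\cC\times\sU\times\sV$.
\item {\bf (GL)} $|b(t,y,u,a)|+|\sigma(t,y,u,a)|\le C(1+\|y^t\|)$ for some constant $C$.
\item {\bf (PU)} For every $(s,x)$, every set-up, every \emph{constant} $u\in\sU$ and every $v\in\cV(s)$, equation \eqref{eq:state} has at most one solution.
\item {\bf (USC)} The function $g$ is bounded and usc.
\end{enumerate}
Without (PU), even a constant strategy would not determine the state in every set-up. The next condition is not part of the standing assumption, and is used only for the last item of Theorem~\ref{thm:main}.
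\begin{itemize}
\item[{\bf (S)}] For all $R,\varepsilon>0$ there is $\delta>0$ with the following property. If $X,X'$ solve \eqref{eq:state} in the same set-up, with the same predictable controls $(u,v)$, from initial paths with $\|x\|,\|x'\|\le R$ and $\|x-x'\|\le\delta$, then $\PP(\|X-X'\|>\varepsilon)\le\varepsilon$.
\end{itemize}
Clearly (S) implies (PU). By localization and Gronwall's lemma, (GL) and a local Lipschitz condition in $y$, uniform in $(t,u,a)$, imply (S).

\subsection{Strategies and the Symmetric Game}

A \emph{stopping rule} is a map $\tau:\cC\to[s,T]$ with $\{\tau\le t\}\in\cB_t$ for all $t$. The strategies below are those of \cite{Si14a,Si14b}, graded by their length.

\begin{Definition}[Elementary strategies with $n$ stages]
Let $\rho$ be a stopping rule. A strategy $\alpha\in\cA_n(s,\rho)$ consists of stopping rules $\rho=\tau_0\le\dots\le\tau_n=T$ and $\cB_{\tau_{k-1}}$-measurable actions $\xi_k:\cC\to\sU$, $1\le k\le n$. It prescribes
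\[
\alpha(t,y)=\xi_k(y)\qquad\text{for }\tau_{k-1}(y)<t\le\tau_k(y).
\]
We put $\cA_n(s)=\cA_n(s,s)$ and $\cA(s)=\bigcup_n\cA_n(s)$. The set $\cB(s)$ is defined like $\cA(s)$, with actions in $\sV$.
\end{Definition}

Stages may be empty, so $\cA_n(s)\subset\cA_{n+1}(s)$. Let $X^{\alpha,\beta}$ denote the solution of \eqref{eq:state} with $u_t=\alpha(t,X)$ and $v_t=\beta(t,X)$. We suppress $(s,x)$ from the notation. The lower values of the game are
\[
V_n^-(s,x)=\sup_{\alpha\in\cA_n(s)}\ \inf_{\beta\in\cB(s)}\E[g(X^{\alpha,\beta})],\qquad V^-=\sup_nV_n^-.
\]
Only the number of stages of the controller is restricted.

\subsection{Open-Loop Uncertainty and the Main Results}

For $v\in\cV(s)$, let $X^{\alpha,v}$ solve \eqref{eq:state} with $u_t=\alpha(t,X)$. The values under model uncertainty are
\[
V_n(s,x)=\sup_{\alpha\in\cA_n(s)}\ \inf_{v\in\cV(s)}\E[g(X^{\alpha,v})],\qquad V=\sup_nV_n.
\]
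Thus $V$ and $V^-$ are the two functions compared in \cite{Si14b}.

\begin{Theorem}\label{thm:main}
Under the standing assumption, the following statements hold.
\begin{enumerate}
\item For $\alpha\in\cA(s)$, $\beta\in\cB(s)$ and $v\in\cV(s)$, the solutions $X^{\alpha,v}$ and $X^{\alpha,\beta}$ exist and are unique. The latter is $\FF^W$-adapted.
\item For every $n\ge1$,
\[
V_n=V_n^-,
\]
and this function is usc on $[0,T]\times\cC$ and does not depend on the set-up. Some $\alpha^*\in\cA_n(s)$ attains both suprema, for every $x$ and in every set-up. In particular, $V=V^-$ does not depend on the filtration of nature.
\item For every stopping rule $\rho$,
\begin{equation}\label{eq:dppn}
V(s,x)=\sup_{\alpha\in\cA(s)}\ \sup_{n\ge1}\ \inf_{v\in\cV(s)}\E\big[V_n(\rho(X^{\alpha,v}),X^{\alpha,v})\big].
\end{equation}
\item If, in addition, {\rm(S)} holds and $g$ is continuous, then $V$ is continuous, $V_n\to V$ uniformly on compact sets, and
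\begin{equation}\label{eq:dpp}
V(s,x)=\sup_{\alpha\in\cA(s)}\ \inf_{v\in\cV(s)}\E\big[V(\rho(X^{\alpha,v}),X^{\alpha,v})\big].
\end{equation}
\end{enumerate}
\end{Theorem}

The second result shows that (USC) cannot be relaxed. Item 1 above does not involve $g$, so the values are defined for all bounded Borel pay-offs.

\begin{Theorem}\label{thm:sharp}
For each $d$ there are a Markovian system in $\R^{d+2}$ with globally Lipschitz coefficients and a set-up on $[0,2]$ with the following property. Let the pay-off be a bounded Borel function $g$ of the first $d$ coordinates of the terminal state. Then, from the initial state $(x,0,0)$ at time $0$,
\[
V^{\FF}=g(x),\qquad V^-\ge V^{\FF^W}\ge\limsup_{x'\to x}g(x'),
\]
where the superscript indicates the filtration of nature. Consequently, each of the identities $V^{\FF}=V^-$ and $V^{\FF}=V^{\FF^W}$ holds for all $x\in\R^d$ if and only if $g$ is usc.
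\end{Theorem}

\begin{Remark}
Under the hypotheses of \cite{Si14b}, all four items of Theorem~\ref{thm:main} apply, and the values depend on $x$ only through $x(s)$. In that case $V^-$ is the unique bounded continuous viscosity solution of the lower Isaacs equation, by \cite{Si14a}. We therefore recover the main theorem of \cite{Si14b}, whose dynamic programming principle is \eqref{eq:dpp} (it is printed there with $g$ in place of $V$). We claim no PDE characterization beyond that case. Section~\ref{sec:comments} shows that $V$ can be discontinuous under the standing assumption, even for continuous Markovian data.
\end{Remark}

\section{Proofs}

We use Galmarino's test \cite[IV.100]{DM78} throughout. A Borel map $\tau:\cC\to[s,T]$ is a stopping rule if and only if, for each $t$, the event $\{\tau(y)\le t\}$ depends only on $y^t$. In that case $\tau(y')=\tau(y)$ whenever $y'=y$ on $[0,\tau(y)]$, and a Borel map $\xi$ is $\cB_\tau$-measurable if and only if $\xi(y')=\xi(y)$ for all such pairs. When the process $X$ is clear, we write $\tau,\xi$ for $\tau(X),\xi(X)$.

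\subsection{The State Equation}

Fix a set-up on $[s,T]$. A \emph{datum} $(\rho,Z,\xi)$ consists of a stopping time $\rho\in[s,T]$, a continuous adapted process $Z=Z^\rho$ on $[0,T]$ with $\E\|Z\|^4<\infty$, and an $\cF_\rho$-measurable $\sU$-valued variable $\xi$. Here $Z^s$ is required to be $\cF_s$-measurable. For $v\in\cV(s)$, consider
\begin{equation}\label{eq:datum}
X_t=Z_t+\int_s^{t\vee s}1_{\{r>\rho\}}\big(b(r,X,\xi,v_r)\,dr+\sigma(r,X,\xi,v_r)\,dW_r\big).
\end{equation}
By (GL), the Burkholder--Davis--Gundy inequality and Gronwall's lemma, any solution satisfies
\begin{equation}\label{eq:moments}
\E\|X\|^4\le C'(1+\E\|Z\|^4),\qquad
\E|(X-Z)_t-(X-Z)_r|^4\le C'(1+\E\|Z\|^4)|t-r|^2.
\end{equation}
The same bounds hold if $\xi$ is replaced by any predictable control. Hence, by Kolmogorov's criterion, the laws of all solutions of \eqref{eq:state} with $s\in[0,T]$ and $x$ in a compact set form a tight family.

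The next lemma follows the arguments of Yamada and Watanabe \cite{YW71}, Jacod and M\'emin \cite{JM81}, and Gy\"ongy and Krylov \cite{GK96}. We give the proof because our starting times are random.

\begin{Lemma}\label{lem:sde}
\begin{enumerate}
\item Equation \eqref{eq:datum} has a unique solution.
\item Suppose that $(\rho_k,Z_k,\xi_k)\to(\rho,Z,\xi)$ in probability, $\sup_k\E\|Z_k\|^4<\infty$, and $v^k\to v$ in $dt\otimes\PP$-measure. Then the solutions converge in $\cC$, in probability.
\item The law $\Pi_{t,y,u,a}$ of the solution with deterministic datum $(t,y^t,u)$ and $v\equiv a$ does not depend on the set-up, and is weakly continuous in $(t,y,u,a)$. If $v=\eta$ on $(\rho,T]$, with $\eta$ $\cF_\rho$-measurable, then the conditional law of $X$ given $\cF_\rho$ is $\Pi_{\rho,Z,\xi,\eta}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: a martingale problem.} Let $X,X',W$ be continuous adapted processes with $X=X'=Z$ on $[0,s]$ and $W_s=0$. Put $\Xi=(X-Z,X'-Z,W)$. Let $B$ and $\Sigma$ be the drift and the dispersion matrix that two copies of \eqref{eq:datum} prescribe for $\Xi$. For smooth $\varphi$ with compact support, set
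\[
M^\varphi_t=\varphi(\Xi_t)-\int_s^t\Big(B_r\cdot D\varphi(\Xi_r)+\tfrac12\operatorname{Tr}\big(\Sigma_r\Sigma_r^{\top}D^2\varphi(\Xi_r)\big)\Big)dr .
\]
This is bounded by a multiple of $1+\|X\|^2+\|X'\|^2$. If $W$ is Brownian and $X,X'$ solve \eqref{eq:datum}, then $M^\varphi$ is a martingale.

Conversely, suppose that $M^\varphi$ is a martingale for a countable family of cut-offs of the coordinates and of their pairwise products. Then $\Xi-\int B\,dr$ is a local martingale with bracket $\int\Sigma\Sigma^\top dr$. So $W$ is Brownian, and the difference of the two sides of \eqref{eq:datum} is a local martingale with zero bracket. Thus $X$ and $X'$ are solutions.

\emph{Step 2: uniqueness and conditioning.} Let $X,X'$ be solutions. Embed $\sV$ in $[0,1]^{\mathbb N}$ and put $A_t=\int_s^tv_r\,dr$. Taking left derivatives, we see that $v$ is almost everywhere a fixed predictable functional of $A$. Let $Q_\omega$ be a regular conditional law of $(X,X',W,A)$ given $\cF_\rho$. For $r<t$ and an event $G$ determined by these four processes up to time $r$,
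\[
\E\big[(M^\varphi_t-M^\varphi_r)1_G1_{\{\rho\le r\}}\,\big|\,\cF_\rho\big]=0 .
\]
Use this for countably many $\varphi,r,t,G$, and then use the continuity of paths. For almost every $\omega$, the processes $M^\varphi$ formed with the frozen datum $(\rho,Z,\xi)(\omega)$ are $Q_\omega$-martingales on $[\rho(\omega),T]$. This holds in the canonical filtration, hence in its usual augmentation.

By Step 1, $Q_\omega$ defines a set-up carrying two solutions with the same deterministic datum. They coincide by (PU), so $X=X'$. For constant controls, pathwise uniqueness implies uniqueness in law \cite{YW71}. Hence $Q_\omega$ also identifies the conditional law in item 3.

\emph{Step 3: existence and stability.} Take data as in item 2 and delays $0\le\lambda_k\to0$. Let $X^k$ solve the $k$-th equation, with $X$ replaced by $X^{(r-\lambda_k)\vee0}$ in the coefficients. For $\lambda_k>0$ this equation is solved explicitly on successive intervals. We claim that $X^k$ converges in probability to a solution of \eqref{eq:datum}. Constant data with $\lambda_k=1/k$ then give existence, and $\lambda_k=0$ gives item 2.

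The bounds \eqref{eq:moments} hold uniformly in $k$, so $(X^k)$ is tight. Take two sequences $k_i,l_i\to\infty$. A tight sequence has a stably convergent subsequence \cite[Chapter 3]{HL15}. That is, along a subsequence, there is a probability $\bar\PP$ on $\Omega\times\cC^2$ with first marginal $\PP$ such that
\[
\E[f(\cdot,X^{k_i},X^{l_i})]\to\int f\,d\bar\PP
\]
for all bounded measurable $f$ that are continuous in the two paths. By \eqref{eq:moments}, this extends to $f$ of quadratic growth in the paths.

Form $M^\varphi$ with the limiting data and no delay. By (C) and (GL), it is continuous in the two paths. Evaluated at $(X^{k_i},X^{l_i})$, it differs from the martingale associated with the approximating equations by a term that tends to $0$ in $L^1$. Indeed, the paths are tight, the data converge, the fourth moments are bounded, and for each $r$ the coefficients are uniformly continuous on compact sets.

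Test the increments $M^\varphi_t-M^\varphi_r$ against products of a bounded $\cF_r$-measurable variable and a bounded continuous function of the paths stopped at $r$. In the limit, $M^\varphi$ is a $\bar\PP$-martingale for $(\cF_t\otimes\cB_t\otimes\cB_t)$. Both path coordinates equal $Z$ on $[0,s]$. By Steps 1 and 2, they solve \eqref{eq:datum} on the extended space and coincide. Therefore $X^{k_i}-X^{l_i}\to0$ in probability along the subsequence.

It follows that $(X^k)$ is Cauchy in probability. The integrands then converge in $L^2(dt\otimes\PP)$, so the limit solves \eqref{eq:datum}. Finally, the weak continuity of $\Pi$ follows from item 2 in a set-up on $[0,T]$.
\end{proof}

Uniqueness is also local. A process that solves \eqref{eq:datum} up to a stopping time $\tau\ge\rho$ can be continued from the datum $(\tau,X^\tau,\xi)$, so it agrees with the solution up to $\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
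Suppose that $X^{\alpha,v}$ has been constructed up to $\tau_{k-1}$. Solve \eqref{eq:datum} from $(\tau_{k-1},X^{\tau_{k-1}},\xi_k)$, evaluate $\tau_k$ on this solution, and keep the solution up to that time. By Galmarino's test, later stages do not alter the rules and actions already evaluated. Local uniqueness gives uniqueness, one stage at a time.

For $(\alpha,\beta)$, arrange the rules of both strategies in increasing order. Between consecutive rules, both actions are constant and known at the left end, so the same construction applies. It can be carried out in $\FF^W$.
\end{proof}

The process $v_t=\beta(t,X^{\alpha,\beta})$ belongs to $\cV(s)$, and $X^{\alpha,v}=X^{\alpha,\beta}$. Hence, for any bounded Borel $g$,
\begin{equation}\label{eq:easy}
\inf_{v\in\cV(s)}\E[g(X^{\alpha,v})]\le\inf_{\beta\in\cB(s)}\E[g(X^{\alpha,\beta})],\qquad V_n\le V_n^-.
\end{equation}

\subsection{One Stage}

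Let $\mathcal H$ be the set of bounded, usc, non-anticipative functions on $[0,T]\times\cC$. Fix $h\in\mathcal H$, to be thought of as the reward collected at the end of the current stage. The function
\[
h[r,t](y)=\max_{r\le q\le t}h(q,y)
\]
is usc in $(r,t,y)$. Let $\sV_m$ consist of the first $m$ terms of a dense sequence in $\sV$. For a given $m$, let $t^+$ be the first multiple of $2^{-m}T$ strictly after $t$, with $T^+=T$. Define backwards $Y_m(T,y,u)=h(T,y)$ and
\begin{equation}\label{eq:scheme}
Y_m(t,y,u)=\min_{a\in\sV_m}\int_{\cC}\Big(h[t,t^+](z)\vee Y_m(t^+,z,u)\Big)\,\Pi_{t,y,u,a}(dz).
\end{equation}
In this scheme nature moves on the grid, and at each grid time the controller may stop retroactively within the last cell. Let $a_m(t,y,u)$ be the first minimizer. It is Borel and non-anticipative.

Let $X$ solve \eqref{eq:datum}, where $v=\eta$ on $(\rho,\rho^+]$ for an $\cF_\rho$-measurable $\eta\in\sV_m$. Lemma~\ref{lem:sde} and local uniqueness give
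\begin{equation}\label{eq:onestep}
Y_m(\rho,X,\xi)\le\E\big[h[\rho,\rho^+](X)\vee Y_m(\rho^+,X,\xi)\,\big|\,\cF_\rho\big],
\end{equation}
with equality if $\eta=a_m(\rho,X,\xi)$.

\begin{Lemma}\label{lem:scheme}
The functions $Y_m$ are non-anticipative and usc in $(t,y,u)$, and $h\le Y_{m+1}\le Y_m\le\sup h$. Hence
\[
Y=\mathcal Th:=\inf_mY_m
\]
is bounded, usc and non-anticipative, with $Y\ge h$ and $Y(T,\cdot,u)=h(T,\cdot)$.
\end{Lemma}

\begin{proof}
Non-anticipativity and the bounds $h\le Y_m\le\sup h$ are clear. For the rest we use backward induction over the cells $[t_j,t_{j+1}]$ of the $m$-th grid.

Replace $t^+$ by $t_{j+1}$ in \eqref{eq:scheme}. The integrand is bounded and usc in $(t,z,u)$, and $\Pi$ is weakly continuous. So the right side is usc on the closed cell. At $t=t_{j+1}$ it equals $h\vee Y_m=Y_m$. Thus $Y_m$ is usc on each closed cell, and therefore everywhere.

Let $c$ be the midpoint of the cell. For $t\in[c,t_{j+1})$, the inequality $Y_{m+1}\le Y_m$ follows from the induction hypothesis and $\sV_m\subset\sV_{m+1}$. For $t\in[t_j,c)$, let $X$ have law $\Pi_{t,y,u,a}$ with $a=a_m(t,y,u)$. Apply \eqref{eq:onestep} twice at level $m+1$, and then Jensen's inequality:
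\begin{align*}
Y_{m+1}(t,y,u)&\le\E\Big[h[t,c](X)\vee\E\big[h[c,t_{j+1}](X)\vee Y_{m+1}(t_{j+1},X,u)\,\big|\,\cF_c\big]\Big]\\
&\le\E\big[h[t,t_{j+1}](X)\vee Y_m(t_{j+1},X,u)\big]=Y_m(t,y,u).\qedhere
\end{align*}
\end{proof}

Given a datum and $m$, put $\rho_0=\rho$ and $\rho_{j+1}=\rho_j^+$, so that $\rho_{2^m}=T$. For a process $X$, write
\begin{equation}\label{eq:SH}
S_j=Y_m(\rho_j,X,\xi),\qquad H_j=h[\rho_{j-1},\rho_j](X).
\end{equation}
The \emph{$m$-th reply} of nature is the control that plays $a_m(\rho_j,X,\xi)$ on $(\rho_j,\rho_{j+1}]$.

\begin{Lemma}\label{lem:reply}
Fix a datum $(\rho,Z,\xi)$ and $\varepsilon>0$. For all large $m$, the state $X$ under the $m$-th reply satisfies
\[
\E[h(\tau,X)]\le\E[Y(\rho,Z,\xi)]+\varepsilon\qquad\text{for every $\FF$-stopping time }\tau\in[\rho,T].
\]
\end{Lemma}

\begin{proof}
Let $J$ be the first $j\ge1$ with $\rho_j\ge\tau$. Then $\{J\ge j\}\in\cF_{\rho_{j-1}}$ and $h(\tau,X)\le H_J$. By the equality in \eqref{eq:onestep},
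\[
0=\E\sum_{j=1}^J(H_j\vee S_j-S_{j-1})\ge\E[H_J\vee S_J-S_0].
\]
So $\E[h(\tau,X)]\le\E[Y_m(\rho,Z,\xi)]$. The right side decreases to $\E[Y(\rho,Z,\xi)]$.
\end{proof}

We now show that the controller can secure $Y$ against every open-loop control. The first step is a version of the compactness of randomized stopping times, due to Baxter and Chacon \cite{BC77}.

\begin{Lemma}\label{lem:compact}
Let $\rho\le\rho'$ be stopping times, and let $R$ be a bounded measurable process with usc paths on $[\rho,\rho']$. Let $\tau_m\in[\rho,\rho']$ be stopping times and let $G_m$ be uniformly bounded random variables. Suppose that, for almost every $\omega$,
\[
\limsup_iG_{m_i}(\omega)\le R_t(\omega)\qquad\text{whenever }m_i\to\infty\text{ and }\tau_{m_i}(\omega)\to t.
\]
Then $\E[R_\tau]\ge\liminf_m\E[G_m]$ for some stopping time $\tau\in[\rho,\rho']$.
\end{Lemma}

\begin{proof}
Let $\lambda$ be a probability that is carried by a countable dense subset of $[s,T]$ and charges each of its points. The functions $(\omega,q)\mapsto1_{\{\tau_m(\omega)\le q\}}$ are bounded in $L^2(\PP\otimes\lambda)$. By weak compactness and Mazur's lemma, there are finite convex combinations $\mu_m=\sum_{i\ge m}c_{m,i}\delta_{\tau_i}$, with deterministic weights, whose distribution functions converge almost surely on this dense set. So $\mu_m$ converges weakly, almost surely, to a random probability $\mu$ on $[\rho,\rho']$.

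The process $\mu([s,t])$ is adapted, because $\FF$ is right-continuous. Hence the quantiles $\tau^p=\inf\{t:\mu([s,t])\ge p\}$, $0<p<1$, are stopping times in $[\rho,\rho']$.

Fix $\omega$ outside a null set, and a continuous function $f\ge R(\omega)$ on $[\rho,\rho']$. The hypothesis gives $\limsup_m(G_m-f(\tau_m))\le0$. Therefore $\limsup_m\sum_ic_{m,i}G_i\le\int f\,d\mu$. Since $R(\omega)$ is a decreasing limit of such functions, we may replace $f$ by $R$. By Fatou's lemma,
\[
\liminf_m\E[G_m]\le\E\int R\,d\mu=\int_0^1\E[R_{\tau^p}]\,dp .
\]
Take $\tau=\tau^p$ for a suitable $p$.
\end{proof}

\begin{Lemma}\label{lem:contact}
Let $X$ solve \eqref{eq:datum} for an arbitrary $v\in\cV(s)$. For $t\ge\rho$, write $h_t=h(t,X)$ and $Y_t=Y(t,X,\xi)$. For each stopping time $\rho'\in[\rho,T]$ there is a stopping time $\hat\tau\in[\rho,\rho']$ such that
\[
\E[Y_\rho]\le\E[Y_{\hat\tau}]\qquad\text{and}\qquad Y_{\hat\tau}=h_{\hat\tau}\ \text{ a.s. on }\{\hat\tau<\rho'\}.
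\]
\end{Lemma}

\begin{proof}
Put $R_t=h_t$ on $[\rho,\rho')$ and $R_{\rho'}=Y_{\rho'}$. This process has usc paths, and $R\le Y$. We first prove
\begin{equation}\label{eq:sub}
\E[Y_\rho]\le\sup_{\rho\le\tau\le\rho'}\E[R_\tau].
\end{equation}

Dyadic predictable rectangles generate the predictable $\sigma$-field on $(s,T]\times\Omega$. So there are predictable $\sV_m$-valued controls $v^m$, constant on the cells of the $m$-th grid, that converge to $v$ in measure. Let $X^m$ be the corresponding solutions with the given datum. By Lemma~\ref{lem:sde}, we may pass to a subsequence of indices $m$ along which $X^m\to X$ almost surely.

Define $S_j,H_j$ by \eqref{eq:SH}, for the process $X^m$. Let $J$ be the first $j\ge1$ such that $H_j\ge S_j$ or $\rho_j\ge\rho'$. Put
\[
\tau_m=\rho_J\wedge\rho',\qquad G_m=H_J\vee S_J .
\]
For $1\le j<J$ we have $H_j\vee S_j=S_j$. Hence \eqref{eq:onestep} gives
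\[
0\le\E\sum_{j=1}^J(H_j\vee S_j-S_{j-1})=\E[G_m-S_0]\le\E[G_m]-\E[Y_\rho].
\]
We check the hypothesis of Lemma~\ref{lem:compact}, noting that $\rho_{J-1}\le\tau_m\le\rho_J$. Suppose that $\tau_m\to t$ along a subsequence.
\begin{itemize}
\item If $t<\rho'$, then eventually $\rho_J<\rho'$. So $G_m=H_J=h(q_m,X^m)$ with $q_m\to t$, and $\limsup G_m\le h_t$.
\item If $t=\rho'$, then $G_m\le Y_m(q_m,X^m,\xi)$ for some $q_m\to t$. By Lemma~\ref{lem:scheme}, $\limsup G_m\le Y_k(t,X,\xi)$ for every fixed $k$. So $\limsup G_m\le Y_{\rho'}$.
\end{itemize}
Lemma~\ref{lem:compact} now yields \eqref{eq:sub}.

Apply Lemma~\ref{lem:compact} again, with a maximizing sequence $\tau_m$ and $G_m=R_{\tau_m}$. It shows that the supremum in \eqref{eq:sub} is attained at some $\hat\tau$. Inequality \eqref{eq:sub} for the datum $(\hat\tau,X^{\hat\tau},\xi)$ gives
\[
\E[Y_{\hat\tau}]\le\sup_{\hat\tau\le\tau\le\rho'}\E[R_\tau]\le\E[R_{\hat\tau}].
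\]
Since $R\le Y$, we conclude that $R_{\hat\tau}=Y_{\hat\tau}$ almost surely. Both assertions follow.
\end{proof}

The time $\hat\tau$ depends on $v$ and on the filtration, whereas the controller needs a single stopping rule. The set $\{Y=h\}$ need not be closed, so we cannot simply use its hitting time.

\begin{Proposition}\label{prop:rule}
Let $\rho$ be a stopping rule and let $\xi:\cC\to\sU$ be $\cB_\rho$-measurable. There is a stopping rule $\tau^*\ge\rho$ with the following property. In any set-up and for any $v$, if $X$ solves \eqref{eq:datum} with the datum $(\rho(X),X^{\rho(X)},\xi(X))$, then
\[
\E[Y(\rho,X,\xi)]\le\E[h(\tau^*,X)].
\]
\end{Proposition}

\begin{proof}
\emph{Construction.} For $t\ge\rho(y)$, let
\[
\gamma(t,y)=\inf_{\rho(y)\le r\le t}\big(Y(r,y,\xi(y))-h(r,y)\big).
\]
The set $I(y)=\{t\ge\rho(y):\gamma(t,y)=0\}$ is an interval containing $T$. Let $\tau^*(y)$ be its least element if there is one, and $T$ otherwise. For $t<T$, the event $\{\tau^*(y)\le t\}$ depends only on $y^t$. It remains to see that $\tau^*$ is Borel.

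The set
\[
\Gamma_k=\{Y<h+1/k\}=\bigcup_{q\in\mathbb Q}\{Y<q\}\cap\{h\ge q-1/k\}\subset[0,T]\times\cC\times\sU
\]
is a countable union of closed sets, because $Y$ and $h$ are usc. Write it as an increasing union of closed sets $F_{k,i}$ that contain $\{T\}\times\cC\times\sU$. Replacing $F_{k,i}$ by its preimage under $(t,y,u)\mapsto(t,y^t,u)$, we may assume that it is non-anticipative. Then
\[
\theta_{k,i}(y)=\min\{t\ge\rho(y):(t,y,\xi(y))\in F_{k,i}\}
\]
is a stopping rule. It is Borel because the entry time into a closed set is lower semicontinuous in the starting time, the path and the action.

Let $D_k=\inf_i\theta_{k,i}$, the infimum of the times after $\rho$ spent in $\Gamma_k$. The sequence $D_k$ increases to $D=\inf I$, and
\[
\{D\in I\}=\bigcap_k\bigcup_i\{\theta_{k,i}\le D\}.
\]
So $\tau^*$ is Borel, and is a stopping rule.

\emph{Optimality.} Evaluate these functionals at $X$. The $D_k$ are then $\FF$-stopping times, by right-continuity. Since $Y_t>h_t$ on $[\rho,D_k)$, Lemma~\ref{lem:contact} on $[\rho,D_k]$ gives
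\begin{equation}\label{eq:Dk}
\E[Y_\rho]\le\E[Y_{D_k}].
\end{equation}
Apply that lemma also on $[D_k,\theta_{k,i}]$. Whether or not $\hat\tau=\theta_{k,i}$, we have $Y_{\hat\tau}\le h_{\hat\tau}+1/k$. Hence
\[
\E[Y_{D_k}]\le\E\big[h[D_k,\theta_{k,i}](X)\big]+1/k.
\]
Let $i\to\infty$. Since $h$ is usc, we obtain
\begin{equation}\label{eq:gap}
\E[Y_{D_k}-h_{D_k}]\le1/k .
\end{equation}
Thus $Y_{D_k}-h_{D_k}\to0$ almost surely along a subsequence. As $\rho\le D_k\le D$, it follows that $\gamma(D,X)=0$, that is, $\tau^*=D$ almost surely. Finally, \eqref{eq:Dk}, \eqref{eq:gap} and Fatou's lemma give
\[
\E[Y_\rho]\le\limsup_k\E[h_{D_k}]\le\E[h_D].\qedhere
\]
\end{proof}

\subsection{Several Stages}

Let $w_0(T,y)=g(y)$, and $w_0(t,y)=\inf g$ for $t<T$. Then $w_0\in\mathcal H$ and $w_0(t,y)\le g(y)$. Define
\begin{equation}\label{eq:iteration}
\Phi_n=\mathcal Tw_{n-1},\qquad w_n(t,y)=\max_{u\in\sU}\Phi_n(t,y,u),\qquad n\ge1 .
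\end{equation}
By Lemma~\ref{lem:scheme} and the compactness of $\sU$, we have $w_n\in\mathcal H$ and $w_{n-1}\le w_n\le\sup g$. These functions do not depend on the set-up.

A bounded usc function on the product of a metric space and a compact metric space has a Borel maximizer in the second variable \cite[Proposition 7.33]{BS78}. Evaluating one at $(t,y^t)$, we obtain a Borel non-anticipative maximizer $u_n(t,y)$ in \eqref{eq:iteration}.

For $\alpha\in\cA_m(s)$ and $\tilde\alpha\in\cA_n(s,\rho)$, let $\alpha\otimes_\rho\tilde\alpha$ follow $\alpha$ up to $\rho$ and $\tilde\alpha$ afterwards, as in \cite{Si14a}. It belongs to $\cA_{m+n}(s)$. Indeed, its first $m$ stages use the rules $\tau_k\wedge\rho$, with $\xi_k$ replaced by a fixed action on $\{\tau_{k-1}>\rho\}$.

\begin{Proposition}[The controller secures $w_n$]\label{prop:controller}
For each stopping rule $\rho$ and each $n\ge1$, there is $\tilde\alpha\in\cA_n(s,\rho)$ such that, for all set-ups and all $x$, $\alpha\in\cA(s)$ and $v\in\cV(s)$,
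\[
\E[g(X^{\alpha\otimes_\rho\tilde\alpha,v})]\ge\E\big[w_n(\rho(X^{\alpha,v}),X^{\alpha,v})\big].
\]
\end{Proposition}

\begin{proof}
Let $\tau_0=\rho$. For $k=1,\dots,n$, put $\xi_k(y)=u_{n-k+1}(\tau_{k-1}(y),y)$. Let $\tau_k$ be the rule given by Proposition~\ref{prop:rule} for $h=w_{n-k}$ and $(\tau_{k-1},\xi_k)$. The strategy $\tilde\alpha$ uses these rules and actions, except that it holds $\xi_n$ until $T$.

Let $X=X^{\alpha\otimes_\rho\tilde\alpha,v}$. Up to $\tau_k$, it coincides with the solution of \eqref{eq:datum} from $(\tau_{k-1},X^{\tau_{k-1}},\xi_k)$. By Galmarino's test and Proposition~\ref{prop:rule},
\[
\E[w_{n-k+1}(\tau_{k-1},X)]=\E[\Phi_{n-k+1}(\tau_{k-1},X,\xi_k)]\le\E[w_{n-k}(\tau_k,X)].
\]
Chain these inequalities, and use $w_0(\tau_n,X)\le g(X)$ and the fact that $X=X^{\alpha,v}$ up to $\rho$.
\end{proof}

\begin{Proposition}[Nature holds the controller to $w_n$]\label{prop:nature}
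Let $\alpha\in\cA_n(s)$, $v\in\cV(s)$ and $\varepsilon>0$, and let $\rho$ be a stopping rule. There is $v'\in\cV(s)$ such that
\[
\E[g(X^{\alpha,v'})]\le\E\big[w_n(\rho(X^{\alpha,v}),X^{\alpha,v})\big]+\varepsilon .
\]
If $\rho\equiv s$, one can take $v'_t=\beta(t,X^{\alpha,\beta})$ for some $\beta\in\cB(s)$.
\end{Proposition}

\begin{proof}
Put $\theta_k=\tau_k\vee\rho$. On $(\theta_{k-1},\theta_k]$, the strategy $\alpha$ plays the $\cB_{\theta_{k-1}}$-measurable action $\xi_k$. Let $v'=v$ up to $\theta_0=\rho$.

Suppose that $v'$ and the state $X$ have been constructed up to $\theta_{k-1}$. Apply Lemma~\ref{lem:reply} with $h=w_{n-k}$, the datum $(\theta_{k-1},X^{\theta_{k-1}},\xi_k)$ and the tolerance $\varepsilon/n$. It provides an integer $m_k$. Let nature use the $m_k$-th reply until $\theta_k$. Then
\[
\E[w_{n-k}(\theta_k,X)]\le\E[\Phi_{n-k+1}(\theta_{k-1},X,\xi_k)]+\frac{\varepsilon}{n}\le\E[w_{n-k+1}(\theta_{k-1},X)]+\frac{\varepsilon}{n} .
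\]
Sum over $k$, and use $w_0(\theta_n,X)=g(X)$.

Now let $\rho\equiv s$. During the $k$-th stage, nature changes its action at the rules $\rho_j\wedge\tau_k$, $0\le j<2^{m_k}$, where $\rho_0=\tau_{k-1}$ and $\rho_{j+1}=\rho_j^+$. The action chosen there is $a_{m_k}(\rho_j\wedge\tau_k,y,\xi_k(y))$, which is $\cB_{\rho_j\wedge\tau_k}$-measurable. This defines a strategy $\beta\in\cB(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, items 2 and 3]
Let $\alpha^*$ be the strategy of Proposition~\ref{prop:controller} for $\rho\equiv s$. By \eqref{eq:easy} and Proposition~\ref{prop:nature},
\[
w_n(s,x)\le\inf_{v\in\cV(s)}\E[g(X^{\alpha^*,v})]\le V_n(s,x)\le V_n^-(s,x)\le w_n(s,x).
\]
So $V_n=V_n^-=w_n$. By \eqref{eq:easy}, $\alpha^*$ is also optimal in the game. This proves item 2.

For a general rule $\rho$, Propositions~\ref{prop:nature} and~\ref{prop:controller} give, respectively,
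\begin{equation}\label{eq:sandwich}
\begin{aligned}
V_n(s,x)&\le\sup_{\alpha\in\cA_n(s)}\ \inf_{v\in\cV(s)}\E[V_n(\rho,X^{\alpha,v})],\\
V_{m+n}(s,x)&\ge\sup_{\alpha\in\cA_m(s)}\ \inf_{v\in\cV(s)}\E[V_n(\rho,X^{\alpha,v})].
\end{aligned}
\end{equation}
Taking suprema over $m$ and $n$ gives \eqref{eq:dppn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 4]
\emph{Step 1: the path variable.} We couple two states, in the spirit of the guides of Krasovskii and Subbotin \cite{KS88}. Fix $n$, $t$, $\varepsilon>0$ and $y,y'$ in a compact set $K\subset\cC$. Let $\alpha^*=(\tau_k,\xi_k)$ be the optimal strategy in $\cA_n(t)$. We construct states $X$ and $X'$, starting from $(t,y)$ and $(t,y')$ and driven by the same controls. The controller watches $X$, and nature watches $X'$.

Suppose that both are constructed up to $\theta_{k-1}=\tau_{k-1}(X)$. Apply Lemma~\ref{lem:reply} with $h=w_{n-k}$, the tolerance $\varepsilon/n$ and the datum $(\theta_{k-1},(X')^{\theta_{k-1}},\xi_k(X))$. This continues $X'$ and defines a control $v$ after $\theta_{k-1}$. Continue $X$ with the action $\xi_k(X)$ and the same $v$. Keep both processes up to $\theta_k=\tau_k(X)$.

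Lemma~\ref{lem:reply} holds for all $\FF$-stopping times. So the estimate in the proof of Proposition~\ref{prop:nature} applies to $X'$, and gives $\E[g(X')]\le w_n(t,y')+\varepsilon$. On the other hand, $X=X^{\alpha^*,v}$, so $\E[g(X)]\ge w_n(t,y)$. Hence
\[
w_n(t,y)-w_n(t,y')\le\E|g(X)-g(X')|+\varepsilon .
\]
Now use (S), tightness, and the uniform continuity of $g$ on compact sets. They show that the functions $w_n(t,\cdot)$ are equicontinuous on $K$, uniformly in $n$ and $t$.

\emph{Step 2: the time variable.} Let $t\le t'$ and $y\in K$, and let $X$ be any state process starting from $(t,y)$. By tightness, $X^{t'}$ and $y^{t'}$ lie with high probability in a fixed compact set. They are also close in probability when $t'-t$ is small. Both statements are uniform in $t,t',y$ and the controls. By Step 1, there is a modulus $\omega$, independent of $n$, such that
\[
\E|w_n(t',X)-w_n(t',y)|\le\omega(t'-t).
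\]
Then \eqref{eq:sandwich}, with $\rho\equiv t'$ and $m=1$, gives
\[
w_n(t,y)\le w_n(t',y)+\omega(t'-t),\qquad w_n(t',y)\le w_{n+1}(t,y)+\omega(t'-t).
\]

\emph{Step 3: conclusion.} By Steps 1 and 2, there is a modulus $\omega_K$ such that
\[
w_n(p)\le w_{n+1}(p')+\omega_K(\operatorname{dist}(p,p'))\qquad\text{for all $n$ and all }p,p'\in[0,T]\times K .
\]
Letting $n\to\infty$, we see that $V$ is continuous on compact sets, hence continuous. Taking $p$ in a finite net, we see that $w_n\uparrow V$ uniformly on $[0,T]\times K$. By tightness,
\[
\sup_{\alpha,v}\E\big[(V-V_n)(\rho,X^{\alpha,v})\big]\to0 .
\]
So \eqref{eq:dppn} implies \eqref{eq:dpp}.
\end{proof}

\subsection{Necessity of Upper Semicontinuity}

Equations without strong solutions are a familiar source of counterexamples in strong formulations, see \cite[Section 2]{PTZ20}. We use Tanaka's equation.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
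Let $T=2$ and $d'=1$. Let $\sU$ be the closed unit ball of $\R^d$, and let $\sV=\{-1,1\}$. The state $(X,N,Z)$ starts from $(x,0,0)$ and solves
\[
dX_t=Z_tu_t\,dt,\qquad dN_t=v_t\,dW_t,\qquad dZ_t=(v_tN_t)^-\,dt .
\]
The pay-off is $g(X_2)$. Let $B$ be a Brownian motion with augmented filtration $\FF$, and put $W=\int\sgn(B)\,dB$, where $\sgn(0)=1$.

In the filtration $\FF$, nature can play $v=\sgn(B)$. Then $N=B$, $Z\equiv0$ and $X\equiv x$, whatever the controller does. The controller obtains $g(x)$ with $u\equiv0$. Hence $V^{\FF}=g(x)$.

Now let $v$ be $\FF^W$-predictable. We claim that $Z_1>0$ almost surely. The process $N$ is an $\FF^W$-adapted Brownian motion, and $W=\int v\,dN$. Put $W'=\int\sgn(N)\,dN$. By Tanaka's formula, $W'$ is a functional of $|N|$. For $t>0$, the symmetric sign $\sgn(N_t)$ is therefore independent of $W'$.

Write $\sgn(N_t)=f(W^t)$, with $f$ Borel. On $\{Z_t=0\}$ we have $v=\sgn(N)$ almost everywhere on $[0,t]$, so $W=W'$ on $[0,t]$. Therefore
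\[
\PP(Z_t=0)\le\PP\big(\sgn(N_t)=f((W')^t)\big)\le1/2 .
\]
Since $Z$ is non-decreasing, the event that $Z_t=0$ for some $t>0$ has probability at most $1/2$. By Blumenthal's zero-one law, its probability is $0$. This proves the claim.

Fix $\varepsilon>0$. Choose $x_k\to x$ with $g(x_k)\ge\limsup_{x'\to x}g(x')-\varepsilon$ for all $k$. Consider the following strategy with three stages.
\begin{itemize}
\item Play $0$ up to time $1$, and then select the first $k$ with $|x_k-x|\le Z_1$. If there is none, play $0$ throughout.
\item Play the unit vector pointing from $x$ to $x_k$ until $X$ reaches $x_k$. This stage is empty if $x_k=x$.
\item Play $0$ afterwards.
\end{itemize}
The speed in the second stage is at least $Z_1>0$, so $X_2=x_k$ almost surely. Hence $V^{\FF^W}\ge\limsup_{x'\to x}g(x')$. The inequality $V^-\ge V^{\FF^W}$ is \eqref{eq:easy}.

If $g$ is not usc at $x$, both identities fail at $x$. If $g$ is usc, both hold by Theorem~\ref{thm:main}.
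\end{proof}

\section{Additional Comments on the Model}\label{sec:comments}

We close with one consequence of the proof, and with two examples showing that item 4 of Theorem~\ref{thm:main} needs hypotheses beyond the standing assumption.

\begin{enumerate}
\item \emph{More information does not help the controller.} Append to the state the noise $W$ and a process $\int\phi(v_t)\,dt$, where $\phi:\sV\to\R^k$ is continuous. The larger system satisfies the standing assumption, and the recursions \eqref{eq:scheme} and \eqref{eq:iteration} do not involve the new coordinates. So every $V_n$ is unchanged. If $\sV\subset\R^k$, a controller with $n$ stages thus gains nothing from seeing the noise and the past controls of nature.

\item \emph{The principle \eqref{eq:dpp} can fail for usc pay-offs, even in a Lipschitz system.} Let $T=2$, $\sU=[1,2]$, $\sV=[0,1]$ and
\[
dZ_t=2(1-t)^+v_t\,dt,\qquad dR_t=(t-1)^+(u_t-t)^2\,dt .
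\]
The pay-off is the indicator that $(Z_2,R_2)$ lies in the closed set $\{r\le z\}\cup\{z=0\}$. At time $1$, the value at $(z,0)$ is $1$ for every $z\in[0,1]$. This is trivial for $z=0$, and for $z>0$ the controller approximates $u_t=t$ by a step function. So, from the origin at time $0$ and with $\rho\equiv1$, the right side of \eqref{eq:dpp} equals $1$.

However, a strategy with $n$ stages is constant on a subinterval of $[3/2,2]$ of length at least $1/(2n)$. Hence $R_2\ge c_n:=\frac1{24}(2n)^{-3}$. The control $v\equiv c_n/2$ gives $0<Z_2<R_2$, so the left side of \eqref{eq:dpp} equals $0$.

\item \emph{Without {\rm(S)}, the value can be discontinuous for continuous Markovian data.} Let $T=2$ and $\sU=\{-1,1\}$, with no noise and no action for nature. Consider
\[
dZ_t=u_t\,dt,\qquad dR_t=f(Z_t,R_t)\,dt,\qquad f(z,r)=\frac{|r|}{\sqrt{|z|+|r|}},\quad f(0,0)=0,
\]
with pay-off $R_2^+\wedge\frac12$. The function $f$ is continuous, and is Lipschitz in $r$ with constant $|z|^{-1/2}$. For constant $u$, the function $|Z_t|^{-1/2}$ is integrable in time, so (PU) holds.

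From the origin, every elementary strategy gives $R\equiv0$, and the value is $0$. From $(0,\varepsilon)$, switching at the multiples of $\varepsilon$ keeps $|Z|\le\varepsilon\le R$. Then $R'\ge\sqrt{R/2}$, so $R_2\ge\frac12$ and the value is $\frac12$. Theorem~\ref{thm:main} therefore covers problems whose value is not a continuous solution of any Isaacs equation.
\end{enumerate}

\end{document}
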